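# Learning curves for deep Bayesian linear regression without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Bayesian linear regression is one of the few settings in which the effect of training hidden layers on generalization can be computed exactly. Zavatone-Veth, Tong, and Pehlevan derived its learning curves, for both random and learned features, by the replica method. Here we give a short proof of their formulas. It covers every depth, all widths, and all phases, and takes the limits in the order that they specify. For random features, leaving out one example reduces the error to two traces, which are found by integrating by parts once in each layer. For trained networks, integration by parts in the posterior shows that depth only rescales the prior variance of a shallow model. The proof uses no free probability, deterministic equivalents, or special functions.

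## I. Introduction

A deep network may generalize differently according to whether its hidden layers are trained or left random. Zavatone-Veth, Tong, and Pehlevan [1] quantified this difference for Bayesian linear models on Gaussian data, with input dimension, dataset size, and widths growing in proportion. Their main result is a pair of learning curves. For deep random feature (RF) models it is a closed form with three phases, and for fully trained neural networks (NNs) it involves a root of a polynomial. Their derivation is non-rigorous and assumes replica symmetry.

Other routes to these curves have since appeared. For RF models, the shortest we know uses the $S$-transform of free probability together with deterministic equivalents for random resolvents [2]. For NNs, the zero-temperature posterior has been written in terms of Meijer $G$-functions and then expanded asymptotically [3].

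Each route, however, rests on a substantial theory. Moreover, the error in [1] is that of a posterior sample, with the high-dimensional limit taken *before* the temperature is sent to zero. Ref. [2] treats the posterior mean, and Ref. [3] takes the limits in the opposite order.

In this work, we prove both curves directly, as they are defined in [1]. Staying at positive temperature makes the argument simpler. Every inverse matrix is then bounded, and the three RF phases are limits of a single formula. We state the results in §§III–V and give the proofs in the appendices.

## II. Problem setting

### A. Models and priors

Fix a depth $\ell$ and a scale $\sigma>0$, and put $n_0=d$. Each model computes $x\mapsto w^\top x/\sqrt d$ on $\mathbb R^d$, where

$$
w=\frac{\sigma}{\sqrt{n_1\cdots n_\ell}}\,U_1\cdots U_\ell\,v,\qquad U_l\in\mathbb R^{n_{l-1}\times n_l},\quad v\in\mathbb R^{n_\ell}. \tag{1}
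$$

Before training, all entries of the $U_l$ and of $v$ are independent standard Gaussians. There are three models.

- **(LR)** Linear regression: $\ell=0$, so $w=\sigma v$.
- **(RF)** Random features: $v$ is trained and the $U_l$ are frozen.
- **(NN)** Neural network: $v$ and all the $U_l$ are trained.

### B. Data and the Bayes posterior

The $p$ training inputs $x_1,\dots,x_p$ are the rows of $X\in\mathbb R^{p\times d}$, and the labels are

$$
y=Xw_*/\sqrt d+\eta\,\xi,\qquad \|w_*\|^2=d,\quad \eta\ge0. \tag{2}
$$

Here $X$ and $\xi$ have independent standard Gaussian entries. The posterior at temperature $T=1/\beta>0$ reweights the prior of the trained parameters by $\exp(-\|y-Xw/\sqrt d\|^2/2T)$. We write $\langle\cdot\rangle$ for the posterior average and $\mathbb E$ for the average over the data and any frozen weights.

### C. Generalization error in the thermodynamic limit

Let $d\to\infty$ with $p/d\to\alpha$ and $n_l/d\to\gamma_l$, all limits lying in $(0,\infty)$. In particular $\gamma_0=1$. Following [1], define

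$$
\mathcal E_p(T)=\frac1d\,\mathbb E\big\langle\|w-w_*\|^2\big\rangle,\qquad
\epsilon(T)=\lim_{d\to\infty}\mathcal E_p(T),\qquad
\epsilon=\lim_{T\downarrow0}\epsilon(T). \tag{3}
$$

The existence of these limits is part of what we prove. As in [1], we exclude the values of $\alpha$ on the phase boundaries.

By rotation invariance, $\mathcal E_p(T)$ is the same for every teacher of norm $\sqrt d$. We may therefore take $w_*$ uniform on that sphere and include it in $\mathbb E$. The results then hold for each fixed teacher.

## III. Learning curves for the LR model

The shallow model has the learning curve [1,4]

$$
\epsilon_{\rm LR}=\begin{cases}(1+\sigma^2)(1-\alpha)+\dfrac{\alpha}{1-\alpha}\eta^2,&\alpha<1,\\[2mm] \dfrac{\eta^2}{\alpha-1},&\alpha>1.\end{cases} \tag{4}
$$

This is the case $\ell=0$ of Theorem 1 below, so it needs no separate proof.

## IV. Learning curves for the RF model

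### A. Learning curve

Let $\gamma_{\min}=\min\{\gamma_1,\dots,\gamma_\ell\}$, with $\gamma_{\min}=\infty$ if $\ell=0$.

**Theorem 1.** *If $\alpha<\min\{1,\gamma_{\min}\}$, then*

$$
\epsilon_{\rm RF}=(1-\alpha)\Big(1+\sigma^2\prod_{l=1}^\ell\frac{\gamma_l-\alpha}{\gamma_l}+\sum_{l=1}^\ell\frac{\alpha}{\gamma_l-\alpha}\Big)+\Big(\frac{\alpha}{1-\alpha}+\sum_{l=1}^\ell\frac{\alpha}{\gamma_l-\alpha}\Big)\eta^2. \tag{5}
$$

*If $\alpha>\min\{1,\gamma_{\min}\}$, then*

$$
\epsilon_{\rm RF}=\begin{cases}\dfrac{\alpha(1-\gamma_{\min})+\gamma_{\min}\eta^2}{\alpha-\gamma_{\min}},&\gamma_{\min}<1,\\[3mm] \dfrac{\eta^2}{\alpha-1},&\gamma_{\min}\ge1.\end{cases} \tag{6}
$$

### B. One formula for all three phases

Put $\zeta_*=\min\{\alpha,1,\gamma_{\min}\}$ and

$$
V(\zeta)=\sigma^2\prod_{l=0}^\ell\Big(1-\frac{\zeta}{\gamma_l}\Big),\qquad S(\zeta)=\sum_{l=0}^\ell\frac{\zeta}{\gamma_l-\zeta}.
$$

Both include the input layer $l=0$. For $T>0$, consider the equation

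$$
T\zeta=(\alpha-\zeta)V(\zeta). \tag{7}
$$

On $[0,\zeta_*]$ the left side increases from zero and the right side decreases to zero. There is thus exactly one root in this interval, and it lies in the interior.

**Proposition 2.** *Let $\ell\ge0$ and $T>0$. With $\zeta$ this root, and $V$ and $S$ evaluated there,*

$$
\epsilon_{\rm RF}(T)=V-\eta^2+\frac{(1+S)(1-\zeta+\eta^2)-\zeta}{1+(1-\zeta/\alpha)S}. \tag{8}
$$

We prove this in Appendix B.

*Proof of Theorem 1.* As $T\downarrow0$, Eq. (7) forces $\zeta\to\zeta_*$.

If $\alpha<\min\{1,\gamma_{\min}\}$, then $\zeta_*=\alpha$ and $S$ stays finite. So (8) tends to $V(\alpha)+1-2\alpha+(1-\alpha+\eta^2)S(\alpha)$. Separating the terms with $l=0$ gives (5).

If $\alpha>\min\{1,\gamma_{\min}\}$, then $V\to0$ and $S\to\infty$. So (8) tends to $[\alpha(1-\zeta_*)+\zeta_*\eta^2]/(\alpha-\zeta_*)$, which is (6). ∎

## V. Learning curves for the NN model

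### A. Learning curve

**Theorem 3.** *Let $\alpha\ne1$. The limit $\epsilon_{\rm NN}(T)$ exists for all sufficiently small $T>0$, and*

$$
\epsilon_{\rm NN}=\epsilon_{\rm LR}+\begin{cases}z-\sigma^2(1-\alpha),&\alpha<1,\\ 0,&\alpha>1.\end{cases} \tag{9}
$$

*For $\alpha<1$, $z$ is the unique positive root of*

$$
z^{\ell+1}=\sigma^2(1-\alpha)\prod_{l=1}^\ell\frac{(\gamma_l-\alpha)z+\alpha(1-\alpha+\eta^2)}{\gamma_l} \tag{10}
$$

*at which every factor in the product is positive.*

The proof is in Appendix C. The NN prior is an LR prior with a random variance $s$. We show that the posterior of $s$ concentrates at a constant, which tends to $z/(1-\alpha)$ as $T\downarrow0$ when $\alpha<1$. Equation (9) is then (4) with this variance in place of $\sigma^2$.

### B. Comparison of RF and NN models

Ref. [1] shows that training the hidden layers lowers the error when $\ell=1$ or the widths are large. In fact this holds at every depth $\ell\ge1$ whenever $\alpha<\min\{1,\gamma_{\min}\}$. Put $b_l=\alpha(1-\alpha+\eta^2)/[(\gamma_l-\alpha)z]>0$. Then (10) reads $z=V(\alpha)\prod_l(1+b_l)$, so

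$$
\epsilon_{\rm RF}-\epsilon_{\rm NN}=z\Big[\prod_{l=1}^\ell\frac1{1+b_l}-1+\sum_{l=1}^\ell b_l\Big].
$$

This is positive because $\prod_l(1+b_l)^{-1}\ge e^{-\sum_l b_l}>1-\sum_l b_l$.

## VI. Discussion and conclusions

### A. Summary of results

We have proved the learning curves of [1], with two main simplifications.

- For RF models, a scalar recursion replaces the $4(\ell+1)$ saddle-point equations. The rank of the kernel selects the root, so the phases need no separate analysis.
- For NNs, one integration-by-parts identity yields the self-consistent equation, the concentration, and the moment bounds needed to average over the data.

### B. Prior work

The closest derivation of the RF curve is that of Atanasov, Zavatone-Veth, and Pehlevan [2], which also connects test and training errors through cross-validation. It is brief once one has asymptotic freeness, the product rule for $S$-transforms, and matrix-valued deterministic equivalents. Appendix B replaces all three with the identity (B1) and a variance bound. Rigorous results for ridge regression, with no hidden layer [5], one random projection [6], or general features [7], likewise go through deterministic equivalents. Zavatone-Veth and Pehlevan [8] obtained the posterior-mean part of (8) by replicas, and suggested seeking a rigorous proof through the spectrum of the kernel.

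For NNs, Li and Sompolinsky [9] found the equal-width case by a saddle-point approximation. Hanin and Zlokapa [3] gave a rigorous zero-temperature analysis, which also allows general data and growing depth. Appendix C needs neither their exact partition function nor its asymptotic expansion. The scale-mixture form of the prior is known [10,11].

Our individual tools are also established ones. Equation (7) is the spectral equation for products of Gaussian matrices [12,13], and integration by parts is a known way to derive such equations [14,15]. The leave-one-out formulas are standard [16, §5.4.2], and replacing a diagonal resolvent entry by its average is the idea behind generalized cross-validation [17,18]. Our contribution is to combine them into a short and complete proof. The main point is that the recursion leading to (7) already contains every trace that the error depends on.

### C. Outlook

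The proof relies on Gaussian, isotropic inputs and weights, whereas [2,7,8] allow structured covariances. For NNs we prove that the self-consistent equation has a unique solution only at low temperature. That is all (3) requires, and we do not treat higher temperatures.

## Appendix A: Standard facts

We use the following textbook results.

**(F1) Gaussian integration by parts.** If $W$ has independent $\mathcal N(0,1/n)$ entries, and $f$ and $\nabla f$ grow at most polynomially, then $\mathbb E[W_{ij}f]=n^{-1}\mathbb E[\partial f/\partial W_{ij}]$.

**(F2) Efron–Stein** [19, Ch. 3]. If a function of $N$ independent random vectors changes by at most $1$ when any one of them is replaced, its variance is at most $N/2$.

**(F3) Quadratic forms on the sphere.** Let $u$ be a uniform unit vector in $\mathbb R^n$ and let $M$ be symmetric. Then $u^\top Mu$ has mean $\operatorname{tr}M/n$ and second moment $[(\operatorname{tr}M)^2+2\operatorname{tr}M^2]/[n(n+2)]$. Its variance is therefore at most $2\operatorname{tr}M^2/n^2$.

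**(F4) Convexity.** If differentiable convex functions on an open interval converge pointwise to a differentiable function, then their derivatives converge to its derivative.

**(F5) Marchenko–Pastur** [20], used only in Appendix C. The empirical eigenvalue law of $XX^\top/d$ converges weakly in probability to a law $\mu$ supported on $\{0\}\cup[a,(1+\sqrt\alpha)^2]$, where $a=(1-\sqrt\alpha)^2$. If $\alpha<1$, then $\mu$ has no atom at zero and $\int\kappa^{-1}d\mu(\kappa)=1/(1-\alpha)$.

Below, $T$ is fixed while $d\to\infty$, and implied constants may depend on it.

## Appendix B: Proof of Proposition 2

Put $W_0=X/\sqrt d$ and $W_l=U_l/\sqrt{n_l}$, so that $W_l$ has $n_l$ columns and independent $\mathcal N(0,1/n_l)$ entries. Define

$$
K_{-1}=I_p,\qquad K_l=(W_0\cdots W_l)(W_0\cdots W_l)^\top,\qquad B=\sigma W_0\cdots W_\ell,\qquad K=BB^\top=\sigma^2K_\ell,
$$

$$
G=(K+TI_p)^{-1},\qquad D=\operatorname{tr}(GK)=p-T\operatorname{tr}G,\qquad \phi_l=\frac1p\,\mathbb E\operatorname{tr}(GK_l).
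$$

We have $0\preceq GKG\preceq G\preceq I_p/T$. Each diagonal entry of $K_l$ is a product of independent variables $\chi^2_{n_k}/n_k$ with $0\le k\le l$. These entries, and hence $\operatorname{tr}K_l/p$, have bounded moments of every order.

### 1. Integrating by parts in each layer

Fix $0\le l\le\ell$ and write $B=LWR$, where $L=W_0\cdots W_{l-1}$ and $W=W_l$. Empty products are identity matrices. Then

$$
\operatorname{tr}(GK_l)=\sum_{i,j}W_{ij}\,(L^\top GLW)_{ij},\qquad
\frac{\partial G}{\partial W_{ij}}=-G\big(Le_ie_j^\top RB^\top+BR^\top e_je_i^\top L^\top\big)G.
$$

Apply (F1) and sum over $i,j$. Differentiating the factor $W$ in $L^\top GLW$ gives $n_l\operatorname{tr}(GK_{l-1})$. The two terms in the derivative of $G$ give $-D\operatorname{tr}(GK_{l-1})$ and $-\operatorname{tr}(GKGK_{l-1})$. Hence

$$
\mathbb E\operatorname{tr}(GK_l)=\mathbb E\Big[\Big(1-\frac D{n_l}\Big)\operatorname{tr}(GK_{l-1})\Big]-\frac1{n_l}\mathbb E\operatorname{tr}(GKGK_{l-1}). \tag{B1}
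$$

The last term has size at most $p/(Tn_l)=O(1)$.

The quantity $D$ is the sum of $\lambda^2/(\lambda^2+T)$ over the singular values $\lambda$ of $B$. Replacing one row of one $W_l$ changes $B$ by a matrix of rank at most one, so by interlacing it changes $D$ by at most $1$. There are $O(d)$ rows in all, so (F2) gives

$$
\operatorname{Var}D=O(d). \tag{B2}
$$

By Cauchy–Schwarz we may therefore replace $D$ by its mean in (B1):

$$
\phi_l=\Big(1-\frac{\mathbb ED}{n_l}\Big)\phi_{l-1}+O(d^{-1/2}),\qquad l=0,\dots,\ell. \tag{B3}
$$

The definition of $D$ ties together the two ends of this recursion: $\sigma^2\phi_\ell=\mathbb ED/p=1-T\phi_{-1}$. So every limit point $(\zeta,g)$ of the bounded sequence $(\mathbb ED/d,\phi_{-1})$ satisfies

$$
gV(\zeta)=\zeta/\alpha=1-Tg. \tag{B4}
$$

Eliminating $g$ gives (7). Also $0\le D\le\operatorname{rank}B\le\min\{p,n_0,\dots,n_\ell\}$, so $\zeta\in[0,\zeta_*]$. The limit point is therefore unique, and

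$$
\phi_{-1}\to g=\frac1{T+V},\qquad \phi_0\to(1-\zeta)g. \tag{B5}
$$

### 2. Leaving out one example

Let $m$ and $C$ be the posterior mean and covariance of $w$ given examples $2,\dots,p$. With $X$ and the $U_l$ fixed, the Bayesian model treats $y$ as a centered Gaussian vector with precision matrix $G$. We can compute the conditional mean and variance of $y_1$ given the other labels either from $(m,C)$ or from $G$. Equating the answers gives

$$
y_1-\frac{x_1^\top m}{\sqrt d}=\frac{(Gy)_1}{G_{11}},\qquad T+\frac{x_1^\top Cx_1}{d}=\frac1{G_{11}}\le T+K_{11}.
$$

These are algebraic identities, so they also hold for the true labels (2).

Square the first identity, add the second, and take expectations. The pair $(x_1,\xi_1)$ is independent of $(m,C,w_*)$, and $\mathbb E[\|m-w_*\|^2+\operatorname{tr}C]=d\,\mathcal E_{p-1}(T)$. Averaging $yy^\top$ over $w_*$ and $\xi$ gives $K_0+\eta^2I_p$. We obtain the exact formula

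$$
\mathcal E_{p-1}(T)+\eta^2+T=\mathbb E\Big[\frac1{G_{11}}+\frac{M_{11}}{G_{11}^2}\Big],\qquad M=G(K_0+\eta^2I_p)G. \tag{B6}
$$

For any orthogonal $O$, the map $X\mapsto OX$ preserves the law of $X$ and conjugates $G$ and $M$ by $O$. Thus $G_{11}$ and $M_{11}$ are distributed as $u^\top Gu$ and $u^\top Mu$ for an independent uniform unit vector $u$. By (F3) and (B2),

$$
\mathbb EG_{11}=\phi_{-1},\qquad \operatorname{Var}G_{11}\le\frac{\operatorname{Var}D}{p^2T^2}+\frac2{pT^2}\to0,\qquad \mathbb EM_{11}^2\le3\,\mathbb E\Big(\frac{\operatorname{tr}M}p\Big)^2=O(1).
$$

Hence $1/G_{11}\to1/g$ in probability. The convergence also holds in $L^4$, because $1/G_{11}\le T+K_{11}$. By Cauchy–Schwarz, the right side of (B6) equals $1/g+\mathbb EM_{11}/g^2+o(1)$.

### 3. Differentiating in the temperature

Since $\partial_TG=-G^2$, we have

$$
\mathbb EM_{11}=\frac1p\,\mathbb E\operatorname{tr}M=-\partial_T(\phi_0+\eta^2\phi_{-1}).
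$$

The function $\phi_0+\eta^2\phi_{-1}$ is convex in $T$, because $\partial_T^2G=2G^3\succeq0$. By (B5) it tends to $g(1-\zeta+\eta^2)$, which is smooth in $T$ because the root of (7) is simple. So (F4) applies. The sequence $p$ was arbitrary subject to $p/d\to\alpha$, so we may shift it by one in (B6). Using $1/g=T+V$, we get

$$
\epsilon_{\rm RF}(T)=V-\eta^2-\frac1{g^2}\frac{d}{dT}\big[g(1-\zeta+\eta^2)\big]. \tag{B7}
$$

To evaluate this, use $\zeta$ as the parameter and let a dot denote $\zeta\,d/d\zeta$. By (B4), $g=\zeta/(\alpha V)$ and $T=1/g-V$. Therefore

$$
\dot V=-SV,\qquad \dot g=(1+S)g,\qquad \dot T=-\frac{1+(1-\zeta/\alpha)S}{g}.
$$

Substituting into (B7) gives (8). ∎

## Appendix C: Proof of Theorem 3

### 1. Integrating by parts in the posterior

If $U$ is a standard Gaussian matrix and $h\ne0$ is independent of it, then $Uh/\|h\|$ is a standard Gaussian vector independent of $h$. Applying this to (1) from right to left shows that, under the prior,

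$$
w\mid t\sim\mathcal N(0,sI_d),\qquad s=\sigma^2t_1\cdots t_\ell,\qquad n_lt_l\sim\chi^2_{n_l}\ \text{independently}.
$$

Given $t=(t_1,\dots,t_\ell)$, the network is thus an LR model with prior variance $s$.

Let $\kappa_i$ be the eigenvalues of $K_0=XX^\top/d$, and let $\hat y_i$ be the coordinates of $y$ in an orthonormal eigenbasis. Integrating out $w$, the posterior density of $(\log t_1,\dots,\log t_\ell)$ is proportional to

$$
\mathcal L(s)\prod_{l=1}^\ell t_l^{n_l/2}e^{-n_lt_l/2},\qquad
\mathcal L(s)=\prod_{i=1}^p(s\kappa_i+T)^{-1/2}\exp\Big(-\frac{\hat y_i^2}{2(s\kappa_i+T)}\Big).
$$

Its logarithmic derivative in $\log t_l$ is $-\Delta_l/2$, where

$$
\Delta_l=n_l(t_l-1)+H(s),\qquad H(s)=\sum_{i=1}^p\Big[q_i-q_i(1-q_i)\frac{\hat y_i^2}T\Big],\qquad q_i=\frac{s\kappa_i}{s\kappa_i+T}.
$$

Since $0\le q_i\le1$ and $s\,\partial_sq_i=q_i(1-q_i)$, both $|H|$ and $|sH'|$ are at most $\Lambda=p+\|y\|^2/T$. Each label is $\mathcal N(0,1+\eta^2)$, so $\Lambda/d$ has bounded moments of every order.

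Because $\mathcal L$ is bounded, we can integrate by parts without boundary terms. For $f=t_l^k$ with $k\ge0$, and for $f=\Delta_l$, this gives

$$
\langle\Delta_lf\rangle=2\langle t_l\,\partial f/\partial t_l\rangle. \tag{C1}
$$

The two choices of $f$ yield

$$
\langle t_l^{k+1}\rangle\le\Big(1+\frac{2k+\Lambda}{n_l}\Big)\langle t_l^k\rangle,\qquad
\langle\Delta_l^2\rangle\le2n_l\langle t_l\rangle+2\Lambda.
$$

From now on, probabilities refer to the joint law $\mathbb E\langle\cdot\rangle$. By the first bound, each $t_l$, and hence $s$, has bounded moments of every order. By the second, $\mathbb E\langle\Delta_l^2\rangle=O(d)$, so

$$
t_l-1+H(s)/n_l\to0\quad\text{in probability}. \tag{C2}
$$

### 2. Averaging over the data

Let $Q$ be a symmetric matrix determined by $X$, with $\|Q\|\le1$. Given $X$, the form $y^\top Qy$ has mean $\operatorname{tr}[Q(K_0+\eta^2I_p)]$. Expanding (2) and using (F3), its conditional variance is at most $2\operatorname{tr}(K_0+\eta^2I_p)^2$. This has expectation $O(d)$, since $\mathbb E\operatorname{tr}K_0^2=p(p+d+1)/d$. The same second-moment bound extends (F5) to continuous test functions of linear growth.

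Take $Q=sK_0(sK_0+TI_p)^{-1}$ and then its square. For each fixed $s\ge0$, we find that in probability

$$
\frac{H(s)}d\to h_T(s)=\alpha\int\frac{s\kappa}{s\kappa+T}\Big(1-\frac{\kappa+\eta^2}{s\kappa+T}\Big)\,d\mu(\kappa). \tag{C3}
$$

The convergence is uniform on compact sets of $s$. Indeed, $H$ is a linear combination of $\sum q_i$, $\sum q_i\hat y_i^2$, and $\sum q_i^2\hat y_i^2$. Each of these is monotone in $s$ and, after division by $d$, has a continuous limit.

The vector $t$ is tight. By (C2) and (C3), each of its subsequential limit laws is supported on the solutions of

$$
t_l=1-h_T(s)/\gamma_l\ge0\quad(1\le l\le\ell),\qquad s=\sigma^2t_1\cdots t_\ell. \tag{C4}
$$

In particular, a solution exists.

### 3. Uniqueness at low temperature

Since $\alpha\ne1$, the edge $a$ in (F5) is positive, and only $\kappa\ge a$ contributes to $h_T$. Put $s_-=\min\{\sigma^2,1/2\}$ and $s_+=\max\{\sigma^2,1+\eta^2/a\}$, and assume $T\le as_-$. Consider a solution of (C4).

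- If $s\le1/2$, then $s\kappa+T\le\kappa$ and so $h_T(s)\le0$. Every $t_l$ is then at least $1$, and $s\ge\sigma^2$.
- If $s\ge1+\eta^2/a$, then $h_T(s)\ge0$. Every $t_l$ is then at most $1$, and $s\le\sigma^2$.

Thus $s\in[s_-,s_+]$. On this interval $s\kappa\ge T$, so $s\kappa/(s\kappa+T)^2$ decreases in $s$ and $h_T$ increases. Two solutions with $s<s'$ would have $t_l\ge t_l'\ge0$ for all $l$, and hence $s\ge s'$, a contradiction.

So (C4) has a unique solution, whose $s$-value we call $s_T$. It follows that $s\to s_T$ in probability, and by the moment bounds also in $L^2$.

### 4. Reduction to the LR model

Let $\mathcal R(s)$ be the posterior error, for the given data, of the LR model with prior variance $s$. The NN error is $\mathbb E\langle\mathcal R(s)\rangle$. In terms of the LR posterior mean and covariance,

$$
d\,\mathcal R(s)=\|m_s-w_*\|^2+\|C_s^{1/2}\|_F^2.
$$

In the basis of right singular vectors of $X$, the mean $m_s$ has coordinates $\hat y_is\sqrt{\kappa_i}/(s\kappa_i+T)$. The matrix $C_s^{1/2}$ is diagonal with entries $\sqrt{sT/(s\kappa_i+T)}$. Here we set $\kappa_i=\hat y_i=0$ on the kernel of $X$. As functions of $\sqrt s$, these quantities have derivatives bounded by $|\hat y_i|/\sqrt T$ and $1$, respectively. Hence

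$$
\Big|\sqrt{\mathcal R(s)}-\sqrt{\mathcal R(s_T)}\Big|^2\le\Big(1+\frac{\|y\|^2}{Td}\Big)|s-s_T|.
$$

The right side tends to zero in mean, by Cauchy–Schwarz. By the triangle inequality in $L^2$, $\mathbb E\langle\mathcal R(s)\rangle$ has the same limit as $\mathbb E\,\mathcal R(s_T)$. So $\epsilon_{\rm NN}(T)$ exists, and equals (8) with $\ell=0$ and $\sigma^2$ replaced by $s_T$.

Now let $T\downarrow0$. For $\ell=0$, the root of (7) depends on $T$ and $\sigma^2$ only through $T/\sigma^2$. The convergence of (8) to (4) is therefore uniform over prior variances in $[s_-,s_+]$. For $\alpha>1$ the limit does not depend on the prior variance, which proves (9) in this case.

For $\alpha<1$, (F5) gives, uniformly on $[s_-,s_+]$,

$$
h_T(s)\to\alpha-\frac{\alpha(1-\alpha+\eta^2)}{(1-\alpha)s}.
$$

By (C4), every limit point $z$ of $(1-\alpha)s_T$ is positive and satisfies

$$
z=\sigma^2(1-\alpha)\prod_{l=1}^\ell t_l(z),\qquad t_l(z)=1-\frac\alpha{\gamma_l}+\frac{\alpha(1-\alpha+\eta^2)}{\gamma_lz}\ge0.
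$$

No factor vanishes, since $z>0$. Multiplying by $z^\ell$ gives (10) with all factors positive. Each $t_l(z)$ decreases in $z$, so there is only one such root. Thus $s_T\to z/(1-\alpha)$, and substituting this variance into (4) gives (9). ∎
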